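# Karmarkar's algorithm with exact line searches: failure on curved regions for every weighting of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell showed that Karmarkar's algorithm can converge to a wrong point when its constraints are the uniformly weighted tangents of a circle. We prove that no other weighting removes the possibility of failure, and that the circle can be replaced by any convex body in $n\ge2$ dimensions whose boundary is $C^3$ and positively curved. Line searches are exact, the optimal value is known, and the weights form a fixed finite measure of full support. If the barrier term has infinite slope on the whole boundary, then, for every objective function, the wrong limit points have density one at the solution. Otherwise, for some objective function and starting point, the first line search ends at a nonoptimal boundary point. We also show that, if the weights have a positive Lipschitz density near the constraint that is active at the solution, then the algorithm succeeds only when a search direction points exactly at the solution. When the slope condition holds too, almost every starting point gives failure. In contrast, there are strictly convex $C^1$ regions on which a suitable weighting always gives convergence.

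## 1. Introduction

The algorithm of Karmarkar (1984) reduces a potential function by at least a fixed amount on each iteration. With exact line searches, the best constant for a single iteration is about 0.72 (Anstreicher, 1989; McDiarmid, 1990). This guarantee gives every constraint unit weight. If the weights are scaled to sum to one, it tends to zero as the number of constraints grows.

Powell (1989) wrote the algorithm in a form that allows infinitely many constraints, the sum in the potential function becoming an integral. The main conclusion of his Section 6 is that convergence to the solution is then lost for the unit disc with uniform weights. His proof uses closed expressions for the potential function, the search direction and the step-length, which are special to that example.

Several later papers are related. Powell (1993) found finite problems with $N$ constraints that take about $N/20$ iterations. Todd (1994) identified interior point methods that have natural semi-infinite extensions, and Tunçel and Todd (1996) studied the limits of their search directions, potential functions and central paths. Vanderbei (1995) proved, for one semi-infinite problem, that the affine scaling algorithm can converge to nonoptimal points although its continuous trajectories reach the solution.

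These negative results concern particular examples. They leave open whether a better choice of weights would repair Karmarkar's algorithm. There is much freedom here, because the weights may have point masses on a dense set of constraints, which makes the barrier infinite on a dense subset of the boundary.

We prove that no fixed weighting makes the algorithm with exact line searches succeed for all objective functions and starting points. This holds for every convex body with a positively curved $C^3$ boundary, in every dimension $n\ge2$. We know of no earlier failure theorem for arbitrary weights.

Section 2 defines the algorithm. Section 3 applies the observation of Bayer and Lagarias (1991) that it becomes Newton's method when the solution is sent to infinity, and derives estimates that hold for every weighting. Section 4 proves the main result, Theorem 8, by a topological argument in the spirit of the retraction method of Ważewski (1947). Section 5 obtains stronger conclusions when the weights have a positive Lipschitz density. Section 6 shows that strict convexity and $C^1$ smoothness are not sufficient for the main result, and Section 7 discusses the scope of the theory.

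## 2. The algorithm on a convex region

Let $\mathcal S\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. It is defined by the constraints

$$s_u(x)=\max_{y\in\mathcal S}u^Ty-u^Tx\ \ge0,\qquad |u|=1. \tag{2.1}$$

An *objective function* is a nonconstant affine function $h$ whose least value on $\mathcal S$ is zero, and $x^*$ denotes a minimizer. A *weighting* is a Borel probability measure $\mu$ on the unit sphere that gives positive mass to every nonempty open set. The potential function is

$$W(x)=\log h(x)-\int\log s_u(x)\,d\mu(u),\qquad x\in\operatorname{int}\mathcal S. \tag{2.2}$$

We take the search direction from Sections 5 and 6 of Powell (1989). It is a change $(\Delta,0)+\tau(x,1)$ to the homogeneous variables $(x,1)$, chosen to minimize

$$\Delta^T\nabla W(x)+\tfrac12\int\big[\tau-u^T\Delta/s_u(x)\big]^2d\mu(u).$$

Elimination of $\tau$ gives

$$\Delta=-\Sigma(x)^{-1}\nabla W(x), \tag{2.3}$$

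where $\Sigma(x)$ is the covariance matrix of $u/s_u(x)$ under $\mu$. This matrix is positive definite, because every nonzero linear function of $u$ takes both signs on sets of positive mass. Further,

$$(x^*-x)^T\nabla W(x)=-\int\frac{s_u(x^*)}{s_u(x)}\,d\mu<0,$$

so $\nabla W\ne0$ and $\Delta$ is strictly downhill.

The homogeneous line search covers the whole chord of $\mathcal S$ from $x$ in the direction $\Delta$. Indeed, the relative changes $\tau-u^T\Delta/s_u$ have mean zero and are not all zero, so some slack decreases to zero.

Choose affine coordinates $x=(X,Z)\in\mathbb R^m\times\mathbb R$, where $m=n-1$, such that $x^*=0$ and $h=Z$. The transformation

$$z=(p,q)=(X/Z,\ 1/Z) \tag{2.4}$$

preserves straight lines and makes each $s_u/h$ affine. Thus $W$ is strictly convex in $z$, and the line search has two possible outcomes. If $W$ has a minimizer inside the chord, it is unique and is the next iterate. Otherwise $W$ decreases along the whole chord, and the run stops at its end point, since an iteration requires positive slacks. We call such a stop a *breakdown* if the end point is not optimal.

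A run *succeeds* if it stops at a solution, or if it is infinite and $h(x^{(k)})\to0$. Otherwise it *fails*.

We call $\mathcal S$ *curved* if its boundary is of class $C^3$ and all its principal curvatures are positive. We call $\mu$ *steep* if

$$\int\frac{d\mu(u)}{s_u(b)}=\infty\quad\text{for every }b\in\partial\mathcal S. \tag{2.5}$$

Powell's example has both properties. The region is curved throughout Sections 3–5.

## 3. Sending the solution to infinity

We write $f\lesssim g$ or $f=O(g)$ when $|f|$ is at most a constant multiple of $g$, and $f\asymp g$ when each bounds the other in this way. Constants depend only on the function $\psi$ below, unless we say otherwise.

**Lemma 1** The coordinates can be chosen so that the transformation (2.4) maps $\mathcal S\setminus\{x^*\}$ onto $\{q\ge\psi(p)\}$, where $\psi$ is a positive $C^3$ function on $\mathbb R^m$, $\nabla^2\psi$ is positive definite, and, as $|p|\to\infty$,

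$$\psi=|p|^2+O(|p|),\quad \nabla\psi=2p+O(1),\quad \nabla^2\psi=2I+O(|p|^{-1}),\quad \nabla^3\psi=O(|p|^{-2}). \tag{3.1}$$

The algorithm becomes Newton's method with exact line searches for maximizing

$$\Phi(z)=\int\log\frac{s(z,t)}{1+|t|^2}\,d\mu(t),\qquad s(z,t)=q-\psi(t)-\nabla\psi(t)^T(p-t), \tag{3.2}$$

where $\mu$ now denotes a probability measure of full support on $\mathbb R^m$.

**Proof** Each ray from $x^*$ in a direction $(p,1)$ enters the interior of $\mathcal S$ and leaves it transversally. We define $1/\psi(p)$ to be the height of the exit point. Thus $\psi$ is $C^3$. Its Hessian is positive definite because projective transformations preserve the nondegeneracy of the second fundamental form.

After a linear change of $X$, the boundary near $x^*$ is $Z=\phi(X)=|X|^2+O(|X|^3)$. The function $\phi_R(X)=R^2\phi(X/R)$ differs from $|X|^2$ by $O(1/R)$ in the $C^3$ norm on bounded sets. Moreover $\tilde q=R^{-2}\psi(R\tilde p)$ is the solution of $\tilde q\,\phi_R(\tilde p/\tilde q)=1$. By the implicit function theorem, $\tilde q$ differs from $|\tilde p|^2$ by $O(1/R)$ in the $C^3$ norm on $\frac12\le|\tilde p|\le2$. This proves (3.1).

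Let $d(u)$ be the derivative of $\log(s_u/h)$ along a direction $\Delta$. Then $\Delta^T\nabla W=-\int d\,d\mu$ and $\Delta^T\Sigma\Delta=\int d^2d\mu-(\int d\,d\mu)^2$. Hence, if $-\gamma$ and $H$ are the gradient and Hessian of $W$ with respect to $z$, the image $e$ of the direction (2.3) satisfies $He=(1+\gamma^Te)\gamma$. Since $\gamma^Te>0$, it is a positive multiple of the Newton direction.

The ratio $s_u/h$ is constant when $u$ is the outward normal at $x^*$. For every other $u$ it is a positive multiple of $s(z,t)$, where $(t,\psi(t))$ is the point of tangency. We discard any mass at the exceptional normal and rescale the remainder, which alters neither the Newton direction nor the line search. □

At an interior point $z$ we define

$$\delta=q-\psi(p),\qquad D(p,t)=\psi(p)-\psi(t)-\nabla\psi(t)^T(p-t),\qquad w=\nabla\psi(p)-\nabla\psi(t).$$

Lemma 1 gives

$$s=\delta+D(p,t),\qquad D(p,t)\asymp|p-t|^2,\qquad |w|^2\lesssim s. \tag{3.3}$$

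Our analysis employs the quantities

$$V=\int\frac{d\mu}{s},\quad Q=\int\frac{d\mu}{s^2},\quad G=\int\frac{w\,d\mu}{s},\quad N=\int\frac{w\,d\mu}{s^2},\quad \sigma=(V/Q)^{1/2}.$$

Here $G$ and $V$ are the derivatives of $\Phi$ with respect to $p$ and $\delta$, when these are taken as the variables. Since $s\ge\delta$, we have $\delta\le\sigma^2$.

We write the Newton direction as $(\xi,\ \eta+\nabla\psi(p)^T\xi)$, so that the slacks change at the rates $\dot s=\eta+w^T\xi$. Newton's equations are

$$Q\eta+N^T\xi=V,\qquad N\eta+\Big(\int\frac{ww^T}{s^2}d\mu\Big)\xi=G, \tag{3.4}$$

and the initial slope of the line search is

$$\lambda^2=V\eta+G^T\xi=\int(\dot s/s)^2d\mu. \tag{3.5}$$

For $|t|\le1$ we have $s\lesssim q$, and the vectors $\nabla\psi(t)$ do not lie in a hyperplane. Restricting the last integral to this ball therefore gives

$$\lambda\ge c\,|\xi|/q, \tag{3.6}$$

where $c>0$ depends on $\psi$ and $\mu$.

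If $\xi=0$, then $\eta>0$ and $\Phi$ increases without bound along the search line. In this case the direction (2.3) points at $x^*$, and the run stops there. If $\xi\ne0$, the chord ends at a finite point $(a,\psi(a))$, which is not optimal.

Steepness implies

$$\int|t-a|^{-2}d\mu(t)=\infty \tag{3.7}$$

for every $a\in\mathbb R^m$. When $m\ge3$ this integral is a locally integrable function of $a$. Hence steep weightings of a curved region exist only if $n\le3$.

**Lemma 2** If the chord ends at $(a,\psi(a))$ and condition (3.7) holds, then the line search has an interior solution. Moreover, for every weighting, $\xi$ does not vanish identically on any nonempty open set.

**Proof** At any point of the chord the slope of $\Phi$ is $V\dot\delta+G^T\xi$, where $\dot\delta$ is the derivative of $\delta$ along the chord. As the end is approached, $\dot\delta$ has a negative limit by concavity, and $V\to\infty$ by Fatou's lemma. Since (3.3) gives $|G|\lesssim V^{1/2}$, the slope tends to $-\infty$. This proves the first assertion.

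The functions $\Phi$ and $\xi$ are real analytic in $z$. Hence, if the second assertion is false, $\xi$ vanishes everywhere, and (3.4) gives $QG=VN$. Because $\partial G/\partial\delta=-N$ and $\partial V/\partial\delta=-Q$, the vector $\gamma=G/V$ is then independent of $\delta$. Repeated differentiation of $\int(w-\gamma)(\delta+D)^{-1}d\mu=0$ at $\delta=1$ yields

$$\int(w-\gamma)(1+D)^{-j}d\mu=0,\qquad j=1,2,\ldots.$$

The normalized measures $(1+D)^{-j}\mu$ concentrate at $t=p$, where $w=0$, and $w/(1+D)$ is bounded. It follows that $\gamma=0$, so $N=0$ everywhere. Now $-N$ is the derivative of $V$ with respect to $p$ at fixed $\delta$. This is a contradiction, because $V$ is positive and tends to zero as $|p|\to\infty$. □

By the implicit function theorem, the next iterate is an analytic function of $z$ wherever the line search has an interior solution. We give this iterate, and quantities evaluated at it, the subscript $+$.

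The next lemma shows that a large derivative parallel to the boundary forces a short step.

**Lemma 3** There is a constant $A$ such that $|G|\ge AV\sigma$ implies

$$|\xi|\gtrsim|G|/V,\qquad |\eta|\lesssim\sigma|\xi|. \tag{3.8}$$

In this case the change in $p$ along the chord is $O(\sigma)$, and $\delta=O(\sigma^2)$ throughout the chord. If the line search has an interior solution, then also

$$|G_+^T\xi|\lesssim\sigma V_+|\xi|. \tag{3.9}$$

**Proof** Expression (3.3) gives $\int|w|^2s^{-2}d\mu\lesssim V$, so $|N|\lesssim(VQ)^{1/2}$. The two equations (3.4) now provide

$$|\eta|\lesssim\sigma^2+\sigma|\xi|,\qquad |G|\lesssim V\sigma+V|\xi|.$$

For sufficiently large $A$, the second bound gives $|\xi|\gtrsim|G|/V$ and $|\xi|\ge\sigma$. The first bound then completes (3.8).

A step of length $\alpha$ changes $\delta$ to $\delta+\alpha\eta-D(p+\alpha\xi,p)$. This number is nonnegative on the chord, so $|\alpha\xi|^2\lesssim\sigma^2+\sigma|\alpha\xi|$. Hence $|\alpha\xi|\lesssim\sigma$, and the new $\delta$ is $O(\sigma^2)$. Its derivative with respect to $\alpha$ is

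$$\dot\delta=\eta-[\nabla\psi(p+\alpha\xi)-\nabla\psi(p)]^T\xi=O(\sigma|\xi|).$$

Therefore the line search condition $V_+\dot\delta+G_+^T\xi=0$ implies (3.9). □

In order to estimate $G$ near a boundary point, we fix $a\in\mathbb R^m$, let $k(a,t)=[\nabla\psi(a)-\nabla\psi(t)]/D(a,t)$, and define

$$\nu_r=\mu\{|t-a|\le r\},\qquad J_r=\int_{|t-a|>r}\frac{d\mu}{|t-a|^2},\qquad B_r=\int_{|t-a|>r}k(a,t)\,d\mu.$$

**Lemma 4** If $|p-a|\le r/2$, then

$$V\lesssim J_r+(\nu_rQ)^{1/2}. \tag{3.10}$$

If in addition $\delta\le r^2$, then

$$|G-B_r|\lesssim rJ_r+(\nu_rV)^{1/2}. \tag{3.11}$$

**Proof** The square root terms bound the contributions from $|t-a|\le r$, by the Cauchy–Schwarz inequality and $|w|/s\lesssim s^{-1/2}$. For $|t-a|>r$ we have $s\gtrsim|t-a|^2$, which gives (3.10).

For these $t$, when $\delta\le r^2$, the numerators of $w/s$ and $k(a,t)$ differ by $O(r)$, and the denominators differ by $O(r|t-a|)$. Hence $|w/s-k(a,t)|\lesssim r|t-a|^{-2}$, which gives (3.11). □

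## 4. General weightings

We treat steep weightings first, so $m$ is 1 or 2. Let $\Lambda\ge8$ be a constant, depending only on $\psi$, that is large enough for the proof of Lemma 5. We call $a\in\mathbb R^m$ a *trap*, and attach a length $r(z)$ to each interior point, as follows.

- For $m=1$, there must be a number $\rho>0$ such that $\nu_r\le\rho r$ and $|B_r|\ge\Lambda\rho$ for all small $r$. We set $r(z)=\Lambda\rho/V(z)$.
- For $m=2$, we require $\nu_r=O(r^2)$ as $r\to0$, and that $B_0=\lim_{r\to0}B_r$ is nonzero. The limit exists, with $|B_r-B_0|=O(r)$, because $|k(a,t)|\lesssim|t-a|^{-1}$. We set $r(z)=V(z)^{-2}$.

**Lemma 5** Let $\mu$ be steep and let $a$ be a trap. There is a number $r_0>0$ such that, if $|p-a|\le r(z)\le r_0$, then the next iterate is an interior point and

$$\delta\le r(z)^2,\qquad |p_+-p|\le\tfrac12r(z),\qquad r(z_+)\le\tfrac14r(z). \tag{4.1}$$

**Proof** We write $r=r(z)$, and we apply Lemma 4 with the radius $4r$.

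Let $m=1$. Summation over dyadic intervals gives $J_{4r}\lesssim\rho/r=V/\Lambda$ when $r_0$ is small. For large $\Lambda$, inequality (3.10) therefore implies $V^2\lesssim\rho rQ$. Equivalently,

$$\sigma\lesssim\Lambda^{-1/2}r,\qquad V\sigma\lesssim\Lambda^{1/2}\rho.$$

In particular $\delta\le\sigma^2\le r^2$, so (3.11) gives $|G-B_{4r}|\lesssim\Lambda^{1/2}\rho$. Thus $|G|\ge\frac12\Lambda\rho\ge AV\sigma$ for large $\Lambda$. Lemmas 2 and 3 now show that $z_+$ is interior, with $|p_+-p|\le\frac12r$ and $\delta_+\le r^2$.

Suppose that $V_+\le4V$. Then (3.11) at $z_+$ gives $|G_+|\ge\frac12\Lambda\rho$, whereas (3.9) gives $|G_+|\lesssim\Lambda^{1/2}\rho$. These bounds conflict for large $\Lambda$. Hence $V_+>4V$, which completes (4.1).

Let $m=2$, and allow constants to depend on $\mu$ and $a$. By reducing $r_0$ we make $V$ as large as we please. Since $J_{4r}\lesssim\log(1/r)=2\log V$, inequality (3.10) gives $V^2\lesssim r^2Q$, so $\sigma\lesssim V^{-5/2}$. Hence $\delta\le r^2$, and (3.11) yields

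$$|G-B_0|\lesssim r\log(1/r)+rV^{1/2}\lesssim V^{-3/2}. \tag{4.2}$$

Lemmas 2 and 3 apply again. They give an interior point $z_+$ with $|p_+-p|\le\frac12r$ and $\delta_+\le r^2$, and they give $|\xi|\gtrsim1/V$. As $q$ is bounded, expressions (3.5), (3.6) and (3.8) imply

$$\frac{G^T\xi}{|\xi|}=\frac{\lambda^2-V\eta}{|\xi|}\ge\frac{c_1}{V}-O(V^{-3/2}) \tag{4.3}$$

for some $c_1>0$.

If $V_+\le2V$, then (4.2) holds for $G_+$ too, and (3.9) gives $|G_+^T\xi|/|\xi|\lesssim V^{-3/2}$. Thus the left side of (4.3) is $O(V^{-3/2})$, which is impossible for large $V$. Hence $V_+>2V$, as required. □

**Lemma 6** Let $m\le2$. For every weighting, the proportion of the set $\{R\le|a|\le2R\}$ that consists of traps tends to one as $R\to\infty$.

**Proof** Write $\mu=\mu_1+\mu_2$, where $\mu_2$ is the restriction to $\frac12R\le|t|\le3R$. The mass $\epsilon_R$ of $\mu_2$ tends to zero. The function $a^Tk(a,t)$ is uniformly bounded on the support of $\mu_1$, and by (3.1) it tends to 2 uniformly for bounded $t$. Therefore, for large $R$,

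$$\Big|\int k(a,t)\,d\mu_1\Big|\ge\frac{3}{4R},\qquad R\le|a|\le2R. \tag{4.4}$$

When $m=2$, the integral of $\int|k(a,t)|\,d\mu_2$ over these $a$ is $O(\epsilon_RR)$. Hence $\int|k(a,t)|\,d\mu_2\le1/(4R)$ outside a set of area $O(\epsilon_RR^2)$. Further, $\nu_r=O(r^2)$ for almost every $a$, by the differentiation theorem for measures. In view of (4.4), all the remaining points are traps.

When $m=1$, we have

$$k(a,t)=\frac{2}{a-t}+O(1/R)$$

on the support of $\mu_2$. For $|a-t|\le R/4$ this follows from Taylor's theorem and $\psi'''=O(R^{-2})$, and otherwise all the terms are $O(1/R)$.

We use the weak type inequalities for the Hardy–Littlewood maximal function and the maximal Hilbert transform (Stein, 1970, Chapters I and II), which extend from functions to finite measures by mollification. They state that, outside a set of $a$ of length $O(\epsilon_R/\rho)$,

$$\mu_2\{|t-a|\le r\}\le\rho r\quad\text{and}\quad\Big|\int_{|t-a|>r}\frac{d\mu_2}{a-t}\Big|\le\rho\qquad\text{for all }r>0.$$

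We take $\rho=1/(2\Lambda R)$, so the exceptional length is $O(\epsilon_RR)$. At the other points, for $r<R/2$ and large $R$, we have $\nu_r\le\rho r$ and

$$|B_r|\ge\frac3{4R}-2\rho-O(\epsilon_R/R)\ge\frac1{2R}=\Lambda\rho.$$

These points are therefore traps. □

Lemma 5 cannot simply be repeated, because $z_+$ need not satisfy $|p_+-a|\le r(z_+)$. We use the Brouwer degree to select a starting point for which this condition holds on every iteration.

**Theorem 7** Let $\mathcal S$ be curved, let $\mu$ be any steep weighting, and let $h$ be any objective function. Then $\partial\mathcal S\setminus\{x^*\}$ has a subset, of density one at $x^*$ with respect to surface measure, each of whose points is the limit of an infinite run of the algorithm.

**Proof** The boundary point that corresponds to $a$ has the coordinates $X=a/\psi(a)$. By (3.1), $|X|\asymp|a|^{-1}$ for large $|a|$, and the Jacobian of this map has magnitude comparable to $|a|^{-2m}$. Hence Lemma 6 shows that the traps give a set of density one at $x^*$. It remains to find a run that converges to $(a,\psi(a))$ when $a$ is a trap.

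We consider the starting points $z^{(1)}(y)=(y,\ \psi(y)+\delta_0)$, where $|y-a|\le1$. By (3.7), $V(z^{(1)}(y))$ increases to infinity as $\delta_0$ decreases to zero, and by Dini's theorem it does so uniformly in $y$. We fix $\delta_0$ so that $r(z^{(1)}(y))<\min(r_0,1)$ for all these $y$. Let $F_k(y)=p^{(k)}(y)-a$ and $r_k(y)=r(z^{(k)}(y))$.

We construct nested bounded open sets $\mathcal O_k$ with the following properties.

1. The iterate $z^{(k)}$ is defined and continuous on $\overline{\mathcal O}_k$.
2. We have $|F_k|\le r_k\le r_0$ on $\overline{\mathcal O}_k$, and $|F_k|=r_k$ on $\partial\mathcal O_k$.
3. The degree $\deg(F_k,\mathcal O_k,0)$ is one.

The set $\mathcal O_1=\{y:|y-a|<r_1(y)\}$ has these properties.

Suppose that $\mathcal O_k$ has them. By Lemma 5, $z^{(k+1)}$ is defined and continuous on $\overline{\mathcal O}_k$, and $|F_{k+1}-F_k|\le\frac12|F_k|$ on $\partial\mathcal O_k$. The linear homotopy between $F_k$ and $F_{k+1}$ therefore shows $\deg(F_{k+1},\mathcal O_k,0)=1$. Moreover,

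$$|F_{k+1}|\ge\tfrac12r_k>r_{k+1}\quad\text{on }\partial\mathcal O_k.$$

Thus $\mathcal O_{k+1}=\{y\in\mathcal O_k:|F_{k+1}|<r_{k+1}\}$ has its closure inside $\mathcal O_k$, which gives the second property. It contains all the zeros of $F_{k+1}$ in $\overline{\mathcal O}_k$, so excision gives the third.

The compact sets $\overline{\mathcal O}_k$ are nonempty and nested, so they have a common point $y$. For this $y$ the run is infinite, and (4.1) gives $r_k\to0$. Hence $p^{(k)}\to a$ and $\delta^{(k)}\to0$. □

We can now prove the main theorem.

**Theorem 8** Let $\mathcal S\subset\mathbb R^n$, $n\ge2$, be curved. For every weighting there are an objective function and an interior starting point for which the algorithm fails. If the weighting is steep, failure by convergence to a nonoptimal point occurs for every objective function. If it is not steep, the objective function and starting point can be chosen so that the first iteration breaks down.

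**Proof** Theorem 7 covers the steep case. Otherwise we work in the original variables, and we let $b\in\partial\mathcal S$ satisfy $\int d\mu/s_u(b)<\infty$. Constants may now depend on $\mathcal S$, $\mu$ and $b$.

Let $v_0$ be the inward unit normal at $b$. We consider the open set of points

$$x=b+\epsilon v,\qquad |v|=1,\quad |v-v_0|<\tfrac12,\quad 0<\epsilon<\epsilon_0. \tag{4.5}$$

If $\epsilon_0$ is small, then $b+2\epsilon v$ is an interior point, so $s_u(x)\ge\frac12s_u(b)$. By dominated convergence, the vector $g(x)=-\int u\,d\mu/s_u(x)$ tends to a finite limit as $x\to b$ in the set (4.5).

Because $\mathcal S$ contains a ball that touches $\partial\mathcal S$ at $b$, we have $|u+v_0|^2\lesssim s_u(b)$. Hence every unit vector $e$ orthogonal to $v_0$ satisfies

$$e^T\Sigma(x)e\le\int\frac{(u^Te)^2}{s_u(x)^2}\,d\mu\lesssim\int\frac{d\mu}{s_u(b)}\lesssim1.$$

Also $v^T\Sigma(x)v\gtrsim1$, because the slacks are bounded above and the masses of the caps $\{\pm u^Tv>\frac12\}$ are bounded away from zero. Every unit vector is a combination, with bounded coefficients, of $v$ and such an $e$. It follows that

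$$\|\Sigma(x)\|\lesssim v^T\Sigma(x)v. \tag{4.6}$$

We seek an objective function among the affine functions

$$h_\theta(y)=1+[g(x)+\theta\,\Sigma(x)v]^T(y-x),\qquad\theta\ge0.$$

The function $h_0(y)=\int s_u(y)/s_u(x)\,d\mu$ is bounded below on $\mathcal S$ by a positive constant that is independent of $x$. The least value of $h_\theta$ on $\mathcal S$ tends to $-\infty$ as $\theta\to\infty$. Hence this least value is zero for some $\theta>0$, and this $\theta$ satisfies $\theta|\Sigma(x)v|\gtrsim1$. We set $h=h_\theta$. By (4.6), $\theta\,v^T\Sigma(x)v\ge c_2$ for a constant $c_2>0$.

Now $\nabla W(x)=\theta\,\Sigma(x)v$, so the search direction (2.3) is $-\theta v$, which points at $b$. Let $\beta=v^T\nabla h$. At $y=b+\epsilon'v$, where $0<\epsilon'\le\epsilon$, we have $h(y)=1-(\epsilon-\epsilon')\beta>0$, which implies $\beta/h(y)\ge\beta$. Therefore

$$v^T\nabla W(y)=\beta/h(y)-v^Tg(y)\ge c_2-|g(x)-g(y)|>0,$$

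provided that $\epsilon_0$ is small. Thus $W$ decreases all the way from $x$ to $b$, and the run stops at $b$.

This stop is a breakdown unless $h(b)=0$, in which case $h$ is a positive multiple of $s_{-v_0}$. If that happened for every point (4.5), the search direction for the single objective function $s_{-v_0}$ would point at its solution from a nonempty open set. Lemma 2 excludes this possibility. □

## 5. Weightings that have a density

In this section we fix $h$, and we assume that $\mu$ has a positive Lipschitz density with respect to surface measure in a neighbourhood of the outward normal at $x^*$. It is unrestricted elsewhere, apart from having full support. Constants may depend on $\mu$.

The normal is a $C^2$ diffeomorphic function of $X=t/\psi(t)$ near $X=0$. It follows from (3.1) that, for large $|t|$, the measure in (3.2) has a density $f(t)\asymp|t|^{-2m}$ whose local Lipschitz constant is $O(|t|^{-2m-1})$.

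We study points for which $R=q^{1/2}=h^{-1/2}$ is large. If $\delta\le\frac12q$, then $|p|\asymp R$, and we let $\mathcal L$ be the ball $|t-p|\le\frac12|p|$. Otherwise we let $\mathcal L$ be empty. In both cases $s\gtrsim R^2+|t|^2$ outside $\mathcal L$, and $f\asymp R^{-2m}$ on $\mathcal L$. Since $q/s\to1$ for each fixed $t$ as $R\to\infty$, we find

$$V=\frac{1+o(1)}{R^2}+E,\qquad E=\int_{\mathcal L}\frac{d\mu}{s}\lesssim\begin{cases}R^{-2}\delta^{-1/2},&m=1,\\ R^{-4}\log(2+R^2/\delta),&m=2,\\ R^{-m-2},&m\ge3.\end{cases} \tag{5.1}$$

Define $\bar\delta(R)$ to be $R^{6/5}$, $\exp(-R^{1/2})$ or $0$ in these three cases respectively. We call an interior point *shallow* if $\delta\le\bar\delta(R)$. There are no shallow points when $m\ge3$.

**Lemma 9** A run that reaches a shallow point with sufficiently large $R$ is infinite, and it converges to a nonoptimal boundary point.

**Proof** We keep this value of $R$ fixed. First we show that

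$$|G|\gtrsim1/R\qquad\text{when }|p|\asymp R\text{ and }\delta=o(R^2). \tag{5.2}$$

The function $p^Tw/s$ is bounded outside $\mathcal L$ and tends to 2 for each fixed $t$. Hence it is enough that $\mathcal L$ contributes $o(1/R)$ to $G$.

For $m=2$ the contribution is $O(R^{-4}\int_{\mathcal L}|t-p|^{-1}dt)=O(R^{-3})$. For $m=1$ we put $y=p-t$, and we deduce from (3.1) and the Lipschitz condition that

$$\frac{w\,f(t)}{s}=f(p)\,\frac{\psi''(p)\,y}{\delta+\frac12\psi''(p)\,y^2}\,\big[1+O(|y|/R)\big],\qquad t\in\mathcal L.$$

The leading term is odd in $y$, so the contribution is $O(R^{-2})$. This proves (5.2).

Next we show that, if $\frac12R\le|p|\le2R$ and $\delta\le\bar\delta(R)$, then the next iterate is interior and

$$|p_+-p|\lesssim\delta^{1/3}+\delta^{3/4},\qquad\delta_+\le\tfrac14\delta. \tag{5.3}$$

Integration over $|t-p|\le\delta^{1/2}$ gives $Q\gtrsim R^{-2m}\delta^{m/2-2}$. Condition (3.7) holds for all large $|a|$, because $m\le2$ and $f$ is positive. Therefore the line search has an interior solution once Lemma 3 applies with $\sigma=o(R)$.

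When $m=1$, the bound $V\lesssim R^{-2}(1+\delta^{-1/2})$ gives

$$\sigma^2\lesssim\delta+\delta^{3/2}\lesssim R^{9/5},\qquad V\sigma\lesssim R^{-2}(1+\delta^{3/4})\lesssim R^{-11/10}.$$

Thus Lemma 3 applies, and (5.2) holds at $z_+$ too. Inequality (3.9) yields $V_+\gtrsim1/(R\sigma)$, which exceeds $R^{-2}$ by a factor that tends to infinity. Hence (5.1) implies $\delta_+\lesssim\sigma^2/R^2\lesssim R^{-7/5}\delta$, which establishes (5.3).

When $m=2$, we put $\ell=\log(1/\delta)$, so $R\le\ell^2$. Then $V\lesssim\ell$ and $\sigma^2\lesssim\ell^9\delta$, so Lemma 3 applies. It gives $|\xi|\gtrsim\ell^{-3}$, and then (3.6) gives $\lambda^2\gtrsim\ell^{-11}|\xi|$. Let $\alpha$ be the step-length, so $\alpha|\xi|\lesssim\sigma$. Subtracting the final slope of the line search, which is zero, from the initial slope, and using $\dot s^2\lesssim(\sigma^2+s)|\xi|^2$, we obtain

$$\lambda^2=\alpha\int\frac{\dot s^2}{s\,s_+}\,d\mu\lesssim\alpha|\xi|^2(1+\sigma^2/\delta)V_+\lesssim\sigma\ell^9|\xi|V_+.$$

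Hence $V_+\gtrsim\ell^{-25}e^{\ell/2}$. On the other hand $\delta_+\lesssim\sigma^2$ is small, and (5.1) gives $V_+\lesssim\log(1/\delta_+)$. Again (5.3) follows.

The given shallow point has $|p|=R+o(R)$. By induction on (5.3), the values of $\delta$ decrease geometrically and the total change in $p$ is $O(R^{9/10})$. Thus (5.3) applies on every later iteration, and the iterates converge to a finite point of the graph of $\psi$. □

**Lemma 10** Let $z$ and $z_+$ be consecutive interior iterates, where $R_+$ is sufficiently large and $z_+$ is not shallow. Then $R\ge\frac12R_+$ and $z$ is shallow.

**Proof** We employ the mean slope $M=V^{-1}\int s^{-1}\nabla\psi(t)\,d\mu$. At a point that is not shallow, (5.1) gives $E\lesssim R^{-13/5}$ if $m=1$ and $E\lesssim R^{-7/2}$ if $m\ge2$. Hence $R^2V\to1$, and $\mathcal L$ contributes $O(R^3E)$ to $M$.

If $m=1$, the rest of $M$ is $O(\log R)$. If $m\ge2$, then $\int|t|\,d\mu$ is finite and dominated convergence applies. Thus, at points that are not shallow, as $R\to\infty$,

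$$|M|\lesssim R^{2/5}\quad(m=1),\qquad M\to\int\nabla\psi\,d\mu\quad(m\ge2). \tag{5.4}$$

The gradient of $\Phi$ with respect to $(p,q)$ is $V(-M,1)$. The initial and final slopes of the line search therefore give

$$q_+-q=M_+^T(p_+-p),\qquad (M_+-M)^T\xi=\lambda^2/V. \tag{5.5}$$

Since $|p_+-p|\lesssim R+R_+$, the first equation and (5.4) imply $|R_+-R|\lesssim R_+^{2/5}$. This proves the first assertion.

Suppose that $z$ is not shallow either. For the function $d=(2\delta+w^Tp)/s$, equations (3.4) give

$$\int d\,d\mu=\int d\,\frac{\dot s}{s}\,d\mu\le\lambda\Big(\int d^2d\mu\Big)^{1/2}.$$

By (3.1), $d\to2$ for each fixed $t$, and by (3.3), $\int d^2d\mu\lesssim1+R^2V\lesssim1$. Hence $\int d\,d\mu\to2$, so $\lambda\gtrsim1$. The second equation (5.5) now provides

$$|M_+-M|\gtrsim R^2\lambda/|\xi|. \tag{5.6}$$

For $m\ge2$, inequality (3.6) bounds the right side away from zero, which contradicts (5.4).

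For $m=1$, we restrict the integral (3.5) to $R\le t\le2R$. There $s\lesssim R^2$ and $f\asymp R^{-2}$, while $\int_R^{2R}\dot s^2dt\gtrsim R^3\xi^2$ because $\psi''\gtrsim1$. Hence $\lambda\gtrsim R^{-3/2}|\xi|$. Then (5.6) gives $|M_+-M|\gtrsim R^{1/2}$, which also contradicts (5.4). □

**Theorem 11** Let $\mathcal S\subset\mathbb R^n$, $n\ge2$, be curved, and let $\mu$ have a positive Lipschitz density near the outward normal at $x^*$. Then $h$ is bounded away from zero on each infinite run. Thus a run succeeds only if one of its search directions points exactly at $x^*$. If $\mu$ is also steep, the starting points of successful runs have Lebesgue measure zero.

**Proof** Lemmas 9 and 10 give a number $\epsilon>0$ with the following property. If an interior iterate other than the first has $h\le\epsilon$, then the run is infinite and converges to a nonoptimal point. The first two assertions follow.

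Now let $\mu$ be steep. Let $\mathcal U_k$ be the set of starting points for which $z^{(k)}$ is an interior point, and let $\mathcal F_k\subset\mathcal U_k$ be the set on which $\xi(z^{(k)})=0$. By Lemma 2, $\mathcal U_{k+1}=\mathcal U_k\setminus\mathcal F_k$. Each $\mathcal U_k$ is open, and $z^{(k)}$ is analytic on it.

If some $\mathcal F_k$ has positive measure, analyticity implies that it contains a connected component $\mathcal C$ of $\mathcal U_k$. Infinite runs exist by Theorem 7, so $\mathcal C\ne\mathcal U_1$. Hence $\mathcal C$ has a boundary point in $\mathcal U_1$. This point is not in $\mathcal U_k$, so it belongs to $\mathcal F_j$ for some $j<k$.

Let starting points in $\mathcal C$ tend to it. Their $j$-th search lines tend to a line along which $\Phi$ increases without bound, so $\Phi(z^{(j+1)})\to\infty$. Since $\Phi\le\log q+O(1)$, we obtain $h\le\epsilon$ at $z^{(j+1)}$ for some of these starting points. Their runs are infinite, which contradicts $\mathcal C\subset\mathcal F_k$. Therefore every $\mathcal F_k$ has measure zero. □

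In particular, uniform weights are steep when $n$ is 2 or 3. They give failure from almost every starting point, for every objective function on every curved region in these dimensions.

## 6. Regions on which a weighting succeeds

One might suppose that Theorem 8 holds whenever infinitely many constraints are needed, or at least for all smooth strictly convex regions. We show that it does not. The construction resembles that of Evans (1936) for potentials that are infinite on a prescribed set.

The convex bodies in $\mathbb R^n$ form a Baire space under the Hausdorff metric. A set is *residual* if it contains a countable intersection of dense open sets. The strictly convex bodies with $C^1$ boundary form a residual set (Klee, 1959; Gruber, 1977).

**Theorem 12** For each $n\ge2$, every region $\mathcal S$ in a residual set has a weighting for which the algorithm succeeds for all objective functions and all interior starting points. In particular, some strictly convex regions with $C^1$ boundary have this property.

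**Proof** Let $\mathcal G_j$ be the set of regions for which there is a nonempty finite set $U_j$ of unit vectors satisfying

$$\max_{x\in\partial\mathcal S}\ \min_{u\in U_j}s_u(x)<\exp(-4^j|U_j|). \tag{6.1}$$

It is open, and it is dense because it contains all polytopes. For $\mathcal S\in\bigcap_{j\ge1}\mathcal G_j$, we spread mass $\frac12$ uniformly over the sphere and mass $2^{-j-1}$ uniformly over each $U_j$.

The slacks are bounded above. Hence (6.1) gives $\int\log s_u\,d\mu\le O(1)-2^{j-1}$ in a neighbourhood of $\partial\mathcal S$, the constant being independent of $j$. It follows that $W\to+\infty$ at every nonoptimal boundary point, so no run breaks down.

Suppose that an infinite run has a nonoptimal limit point $\bar x$. Since $W$ decreases, $\bar x$ is an interior point. The direction (2.3) is continuous and strictly downhill there, so every iteration that starts near $\bar x$ reduces $W$ by at least a fixed positive amount. Thus $W(x^{(k)})\to-\infty$, which contradicts the convergence of a subsequence to $W(\bar x)$. □

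## 7. Discussion

Lemma 3 explains the failures by convergence. Near the solution, the objective function supplies a large derivative parallel to the boundary, and by Lemma 6 a finite amount of weight can offset it at only a small proportion of the boundary points. Elsewhere the search direction close to the boundary is almost tangential. Curvature then limits the step, and the exact line search ends even closer to the boundary.

The results have some limitations. For an arbitrary steep weighting we have found many wrong limit points, but we have not shown that the corresponding starting points have positive measure. Theorem 11 needs a density for its conclusion about almost every start. For weightings that are not steep, which includes all weightings of a curved region when $n\ge4$, the failure in Theorem 8 is a breakdown for a selected objective function. We do not know whether every objective function admits a failing run in that case. Also, Theorems 8 and 12 leave a gap between $C^1$ and $C^3$ boundaries.

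Finally, our theorems concern exact line searches and weights that stay fixed during a run. Any remedy on a curved region must therefore alter the steps, vary the weights, or use a barrier that is not an average of logarithms of the slacks. The self-concordant barriers of Nesterov and Nemirovskii (1994), such as $-\log(1-|x|^2)$ for the unit ball, take the last of these routes.
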